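\documentclass{amsart}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\IM}{Im}
\DeclareMathOperator{\RE}{Re}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Comp}{\mathbb{C}}
\newcommand{\Ee}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Nev}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\matp}[1]{\begin{bmatrix} #1 \end{bmatrix}}

\begin{document}

\title[The eigenvalue of nonpositive type]{On the eigenvalue of nonpositive type of $H$-selfadjoint Wigner matrices and its departure from the real line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
One row of a real Wigner matrix of size $N+1$, with all moments finite and a nondegenerate diagonal, is multiplied by a negative number $d=d_N$. For fixed $d$ the resulting matrix is known to have two nonreal eigenvalues close to $\pm\ii|d|/\sqrt{1-d}$. It is shown that the relative error of this approximation tends to zero in probability if and only if $1/N\ll|d|\ll N$, and its exact order is found. Limit laws are obtained at both ends of this range. For $d\sim-c/N$ the law does not depend on the distribution of the entries. It is computed explicitly, together with the limiting probability that the spectrum is real.
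\end{abstract}

\maketitle

\section*{Introduction}

This paper concerns the nonreal eigenvalues of the product
$$
X_N^{(d)}=H_N^{(d)}W_N,\qquad H_N^{(d)}=\matp{d&0\\0&I_N},\qquad W_N=\frac1{\sqrt N}[x_{ij}]_{i,j=0}^N,
$$
where $d<0$ and $W_N$ is a real symmetric Wigner matrix. Throughout, the entries have finite moments of all orders and the diagonal ones have positive variance, see Section \ref{S2}. The matrix $X_N^{(d)}$ is selfadjoint in the inner product given by $H_N^{(1/d)}$, which has one negative square. Hence it has exactly one eigenvalue $\beta_N\in\Comp^+\cup\Real$ with an eigenvector $v$ such that $v^*H_N^{(1/d)}v\le0$, called the \emph{eigenvalue of nonpositive type}, see \cite{GLR,W12}. Either $\beta_N$ is real, and so is the whole spectrum, or $\beta_N$ and $\bar\beta_N$ are the only nonreal eigenvalues.

Pagacz and Wojtylak \cite[Theorem 7]{PW14}, continuing \cite{W12}, proved for fixed $d<0$ that the Weyl function of $X_N^{(d)}$ converges at each point of $\Comp^+$ and that
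\begin{equation}\label{old}
\beta_N\to z_{(d)}:=\frac{\ii|d|}{\sqrt{1-d}}\qquad\text{in probability.}
\end{equation}
The strongest version known to us is in \cite{PW17}. It admits several fixed negative entries and bounds the error by $N^{-1/2+\eps}$. A number of negative squares proportional to $N$ is studied in \cite{FR} by diagrammatic methods. These results do not say for which $d$ the nonreal pair is present, or how it is created. The scale on which an outlier emerges has been found for other rank one perturbations \cite{DE,DR,FKP}. In those models, however, the eigenvalues leave the line or the circle as soon as the perturbation is switched on.

We let $d=d_N<0$ depend on $N$ in an arbitrary way. Theorem \ref{main} shows that $\beta_N/z_{(d)}\to1$ in probability if and only if $N|d|\to\infty$ and $|d|/N\to0$. In this range the relative error is of the exact order
$$
\sqrt{(|d|+|d|^{-1})/N}.
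$$
At the upper end, where $|d|/N\to c\in(0,\infty)$, the limit of $\beta_N/\sqrt{|d|}$ is an explicit function of the single entry $x_{00}$.

Most of the work concerns the lower end, where $N|d|\to c\in[0,\infty)$. There $\beta_N/|d|$ converges in law to a probability measure $\nu_c$ on $\Comp^+\cup\Real$, which is the same for all Wigner matrices of our class. The measure $\nu_0$ is the Cauchy law on $\Real$. For $c>0$ the measure $\nu_c$ has one density on $\Real$ and another on $\Comp^+$, and both are computed in Theorem \ref{law}. In particular, the probability that the spectrum of $X_N^{(d)}$ is real converges to
\begin{equation}\label{pc}
p(c)=\int_\Real\frac{\Phi\big(c(1+x^2)\big)}{\pi(1+x^2)}\,dx,\qquad
\Phi(s)=\int_s^\infty\frac{(u-s)e^{-u/2}}{\sqrt{2\pi u}}\,du .
\end{equation}
This function decreases from $1$ to $0$, with
\begin{equation}\label{pasym}
1-p(c)\sim\frac{4\sqrt{2c}}{\pi^{3/2}}\quad(c\to0),\qquad p(c)\sim\frac4{\pi c}e^{-c/2}\quad(c\to\infty).
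\end{equation}

As in \cite{PW14,W12}, we locate $\beta_N$ by means of the Weyl function. We have to follow this function down to the distance $1/N$ from the real axis, where its limit is random. The one deep result used is the fixed energy universality of Bourgade, Erd\H os, Yau and Yin \cite{BEYY}.

Section \ref{S1} contains the deterministic facts on Nevanlinna functions. In Section \ref{S2} we estimate the Weyl function and find its microscopic limit. The measures $\nu_c$ are defined and computed in Section \ref{S3}, and the limit theorem for $\beta_N$ is proved in Section \ref{S4}. We close with comments on the assumptions. Theorems \ref{law} and \ref{main} are the main results.

\section{Nevanlinna functions and their points of nonpositive type}\label{S1}

Let $\Nev$ be the class of functions
$$
f(z)=\alpha+\int_\Real\Big(\frac1{s-z}-\frac s{1+s^2}\Big)d\mu(s),\qquad \alpha\in\Real,\quad \mu\ge0,\quad\int\frac{d\mu(s)}{1+s^2}<\infty .
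$$
These are the holomorphic maps $\Comp^+\to\Comp^+\cup\Real$ with $f(\ii y)/y\to0$ as $y\to\infty$. The formula defines $f$ on $\Comp\setminus\supp\mu$. Convergence of functions will mean locally uniform convergence on $\Comp^+$. We use three standard facts, cf.\ \cite{AW}.
\begin{itemize}
\item[(N1)] The holomorphic maps $\Comp^+\to\Comp^+\cup\Real$ which obey a common bound at one point form a compact set. Convergence of such maps implies vague convergence of their representing measures.
\item[(N2)] One has $|f'(z)|\le\IM f(z)/\IM z$. Consequently $|f(\ii y)|\le2|f(2\ii y)|$ and $|f(x+\ii y)-f(\ii y)|\le(e^{|x|/y}-1)|f(\ii y)|$.
\item[(N3)] If $f_n\to f$ in $\Nev$ and an open disc with real centre is disjoint from the supports of all the measures $\mu_n$, then $f_n\to f$ locally uniformly in this disc.
\end{itemize}
We call $z\in\Comp^+\cup\Real$ a \emph{point of nonpositive type} of $f\in\Nev$ if
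\begin{equation}\label{npt}
\int\frac{d\mu(s)}{|s-z|^2}\le1\qquad\text{and}\qquad f(z)=z .
\end{equation}
For nonreal $z$ the first condition follows from the second by taking imaginary parts. Such a point is the generalized zero of nonpositive type of $f(z)-z$, or equivalently the Denjoy--Wolff point of $f$. Parts (a) and (b) below are therefore known, see \cite{LLM,W12}. We include a short proof.

\begin{lemma}\label{omega}
{\rm(a)} Each $f\in\Nev$ has exactly one point of nonpositive type $\omega(f)$.

{\rm(b)} If $f_n\to f$ in $\Nev$, then $\omega(f_n)\to\omega(f)$.

{\rm(c)} Suppose in addition that $\omega(f)$ is real, that some neighbourhood of it is disjoint from $\supp\mu_n$ for large $n$, and that $f'(\omega(f))<1$. Then $\omega(f_n)$ is real for large $n$.
\end{lemma}

\begin{proof}
If $z$ satisfies \eqref{npt}, then
\begin{equation}\label{diff}
f(w)-\bar z=(w-\bar z)\int\frac{d\mu(s)}{(s-w)(s-\bar z)} .
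\end{equation}
Suppose that $w\ne z$ also satisfies \eqref{npt}. Then $(s-w)^{-1}$ and $(s-z)^{-1}$ lie in the unit ball of $L^2(\mu)$ and have inner product one. So they are equal and nonzero, which is impossible. This proves uniqueness.

We claim that \eqref{npt} is equivalent to
\begin{equation}\label{wolff}
|f(w)-\bar z|^2\IM w\le|w-\bar z|^2\IM f(w),\qquad w\in\Comp^+ .
\end{equation}
One implication is the Cauchy--Schwarz inequality in \eqref{diff}. Assume \eqref{wolff}. If $z\in\Comp^+$, the choice $w=z$ gives $|f(z)-z|^2\le0$. If $z\in\Real$, the choice $w=z+\ii\eps$ gives $|f(w)-z|\le\eps$, and so $\int|s-w|^{-2}d\mu=\IM f(w)/\eps\le1$. Letting $\eps\to0$ we get \eqref{npt}.

Let now $f_n\to f$ and let $z_n$ be a point of nonpositive type of $f_n$. Choose $w$ with $\IM f(w)<\IM w$. Inequality \eqref{wolff} for $f_n$ at this $w$ shows that $(z_n)$ is bounded. Every limit point satisfies \eqref{wolff} for $f$. This proves (b), and it reduces the existence in (a) to the dense class of functions whose measure consists of finitely many atoms, say $k\ge1$.

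For such a function $z-f(z)$ has $k+1$ zeros, counted with multiplicity. If none of them satisfied \eqref{npt}, all would be real, with a negative derivative. Each of the $k+1$ components of $\Real\setminus\supp\mu$ contains at most one such zero. The rightmost one contains none, since $x-f(x)\to+\infty$. This is a contradiction.

Finally, in (c) it follows from (N3) that on a small interval around $\omega(f)$ the function $x-f_n(x)$ has a positive derivative and changes sign, provided that $n$ is large. Its zero there satisfies \eqref{npt}.
\end{proof}

Note that for $\lambda>0$ the function $z\mapsto f(\lambda z)/\lambda$ has the point of nonpositive type $\omega(f)/\lambda$.

\section{The Weyl function near the real axis}\label{S2}

From now on $x_{ij}=x_{ji}$ ($0\le i\le j<\infty$) are real, independent, centred random variables with all moments finite. The off-diagonal ones have a common law of variance one, and the diagonal ones have a common law of positive variance. The Gaussian case with $\Ee x_{00}^2=2$ is called the GOE. The letters $K$ and $\delta$ denote positive constants which may change from line to line. In this section they depend only on the two laws. We write
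$$
W_N=\matp{a_N&b_N^\top\\b_N&C_N},\qquad G(z)=(C_N-z)^{-1},\qquad F_N(z)=-a_N+b_N^\top G(z)b_N .
$$
The Weyl function of \cite{PW14} is $Q^N_{(d)}(z)=z/d+F_N(z)$. We have
\begin{equation}\label{beta}
\beta_N=\omega(|d|F_N),
\end{equation}
cf.\ \cite[Lemma 3]{W12}. Indeed, let $z$ be the right-hand side and let $v=(1,-G(z)b_N)$, the inverse being taken on the cyclic subspace of $C_N$ generated by $b_N$. The two conditions in \eqref{npt} say that $v^*H_N^{(1/d)}v\le0$ and $X_N^{(d)}v=zv$.

Let $m_N=N^{-1}\tr G$ and let $m$ be the Stieltjes transform of the semicircle law, so that $m^2+zm+1=0$ and $|m|\le1$. Put
$$
\psi(\eta)=N^{-1/2}+(N\eta)^{-1/2}.
$$
We need a local semicircle law without logarithmic or $N^\eps$ losses. Estimates of this kind, and the descent through scales used in the proof, appear in \cite{CMS}.

\begin{proposition}\label{local}
For all $N$ and $\eta\ge1/N$ there is an event $\Omega$, determined by $C_N$, such that $\Pp(\Omega^c)\le K\psi(\eta)$ and
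$$
\Ee\big[|G_{jj}(\ii\eta)|^2;\Omega\big]\le K\quad(1\le j\le N),\qquad
\Ee\big[|F_N(\ii\eta)-m(\ii\eta)|;\Omega\big]\le K\psi(\eta).
$$
Moreover, if $\psi(\eta)\le\delta$, then $\Pp\big(|F_N(\ii\eta)-m(\ii\eta)|\ge\delta\psi(\eta)\big)\ge\delta$.
\end{proposition}

\begin{proof}
\textit{Step 1.} If $\mathbf x$ is a vector of independent copies of $x_{01}$ and $B$ is a nonrandom matrix, then
\begin{equation}\label{quad}
\Ee|\mathbf x^\top B\mathbf x-\tr B|^p\le K(\tr BB^*)^{p/2},\qquad p=2,4,6,
\end{equation}
see \cite[Lemma B.26]{BS}. Recall that $\tr GG^*=\IM\tr G/\eta$ for a resolvent at the point $\ii\eta$. Define $\eps_j(\eta)$ by
\begin{equation}\label{schur}
-1/G_{jj}(\ii\eta)=\ii\eta+m_N(\ii\eta)+\eps_j(\eta).
\end{equation}
By the Schur complement formula, $\eps_j=-x_{jj}/\sqrt N+c_j^\top G^{(j)}c_j-m_N$. Here $G^{(j)}$ is the resolvent of $C_N$ with the $j$-th row and column removed, and $c_j$ is the off-diagonal part of that column. As $|\tr G-\tr G^{(j)}|\le1/\eta$, the event $\{\IM m_N\le3\}$ is contained in $\{\IM\tr G^{(j)}\le4N\}$, which is independent of the $j$-th column. Hence \eqref{quad} gives
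\begin{equation}\label{epsmom}
\Ee\big[|\eps_j(\eta)|^p;\ \IM m_N(\ii\eta)\le3\big]\le K\psi(\eta)^p,\qquad p=2,4,6 .
\end{equation}
Multiplying \eqref{schur} by $G_{jj}$ and averaging, we obtain
$$
(m_N-m)(m_N-1/m)=m_N^2+\ii\eta m_N+1=-\frac1N\sum_jG_{jj}\eps_j .
$$
On the imaginary axis $\IM(1/m)\le-1$, while $\IM m_N>0$. Therefore
\begin{equation}\label{Lambda}
\Lambda(\eta):=|m_N(\ii\eta)-m(\ii\eta)|\le\frac1N\sum_j|G_{jj}(\ii\eta)|\,|\eps_j(\eta)| .
\end{equation}

\textit{Step 2.} Let $\eta_k=2^k\eta$ and $\Omega_k=\{\Lambda(\eta_l)\le1/4\text{ for all }l\ge k\}$. This event is sure if $\eta_k\ge8$. On $\Omega_{k+1}$ we have $|m_N(\ii\eta_l)|\le3$ for all $l\ge k$, by (N2). For $l>k$ we also have $|\ii\eta_l+m_N(\ii\eta_l)|\ge3/4$. Thus $|G_{jj}(\ii\eta_l)|\le2$ for each $l>k$ such that $|\eps_j(\eta_l)|\le1/4$ or $\eta_l\ge1$. Descending by (N2) from the least such $l$, we see that on $\Omega_{k+1}$
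$$
|G_{jj}(\ii\eta_k)|^2\le16+16\sum_{l>k,\ \eta_l<1}4^{l-k}\,\mathbf 1\{|\eps_j(\eta_l)|>1/4\}.
$$
By \eqref{epsmom} with $p=6$, the integral of the $l$-th indicator over $\Omega_{k+1}$ is at most $K(N\eta_l)^{-3}\le K8^{k-l}$. So $\Ee[|G_{jj}(\ii\eta_k)|^2;\Omega_{k+1}]\le K$. Now \eqref{epsmom}, \eqref{Lambda} and the Cauchy--Schwarz inequality give
$$
\Ee[\Lambda(\eta_k);\Omega_{k+1}]\le K\psi(\eta_k),\qquad\text{and hence}\qquad\Pp(\Omega_{k+1}\setminus\Omega_k)\le K\psi(\eta_k).
$$
For $\eta_k<8$ we have $\psi(\eta_k)\le4(N\eta_k)^{-1/2}$. Summing a geometric series, we find that $\Omega=\Omega_0$ satisfies $\Pp(\Omega^c)\le K\psi(\eta)$. Put $Z=F_N(\ii\eta)-m_N(\ii\eta)$. By \eqref{quad},
\begin{equation}\label{Z}
\Ee(Z\mid C_N)=0,\qquad\Ee(|Z|^4\mid C_N)\le K\psi(\eta)^4\quad\text{on }\Omega .
\end{equation}
This completes the proof of the upper bounds.

\textit{Step 3.} Expanding the square gives
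$$
\Ee(|Z|^2\mid C_N)\ge\frac{\Ee x_{00}^2}N+\frac2{N^2}\sum_{j\ne l}|G_{jl}|^2,\qquad
\sum_{j\ne l}|G_{jl}|^2=\frac{N\IM m_N}{\eta}-\sum_j|G_{jj}|^2 .
$$
If $\psi(\eta)$ is small, then with probability at least $1/2$ the event $\Omega$ holds and $\sum_j|G_{jj}|^2\le4KN$. In that case $\Ee(|Z|^2\mid C_N)\ge\delta\psi(\eta)^2$. Indeed, for $\eta$ below a small constant we have $\IM m_N\ge1/4$ and use the second term, and otherwise we use the first. Together with \eqref{Z}, this shows that the conditional fourth moment of $|Z+m_N-m|$ is at most $K$ times the square of its conditional second moment, and that the latter is at least $\delta\psi(\eta)^2$. The Paley--Zygmund inequality gives the last claim.
\end{proof}

Let $\{\xi_j\}$ be the $\mathrm{Sine}_1$ point process, that is, the local limit of the GOE spectrum, scaled to have intensity $1/\pi$. It is simple, locally finite and stationary. Let $g_j$ be independent standard normal variables, independent of $\{\xi_j\}$. If $\lambda_j$ and $u_j$ are the eigenvalues and orthonormal eigenvectors of $C_N$, we put $\xi_j^N=N\lambda_j$, $g_j^N=\sqrt N\,u_j^\top b_N$ and
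$$
Y_N(\zeta)=F_N(\zeta/N)=-a_N+\sum_{j=1}^N\frac{(g_j^N)^2}{\xi_j^N-\zeta}.
$$
Scaling limits of random Nevanlinna functions were studied in \cite{AW}. Stieltjes transforms of sine processes with independent gamma weights are used in \cite{NV}.

\begin{theorem}\label{micro}
There is a random function $Y\in\Nev$, unique in law, with the measure $\sum_jg_j^2\delta_{\xi_j}$ and such that $Y(\ii y)\to\ii$ in probability as $y\to\infty$. For each $x\in\Real$ the function $Y(\cdot+x)$ has the same law as $Y$. Furthermore,
$$
\Big(\sum_j\delta_{\xi_j^N},\,Y_N\Big)\to\Big(\sum_j\delta_{\xi_j},\,Y\Big)\qquad\text{in law,}
$$
with the vague topology in the first coordinate.
\end{theorem}

\begin{proof}
Up to a factor $1+O(1/N)$, the matrix $C_N$ is a generalized Wigner matrix in the sense of \cite{BEYY}: the variances are of order $1/N$ and sum to one in each row, and the moments of the rescaled entries are bounded. By \cite[Theorem 2.2]{BEYY} its rescaled correlation functions at the energy $0$ converge vaguely to those of $\mathrm{Sine}_1$. As noted there, the joint laws of the numbers of points in intervals converge as well. Thus $\sum\delta_{\xi_j^N}\to\sum\delta_{\xi_j}$ in law.

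Let $\eta=N^{-2/3}$. If $|\lambda_j|\le\eta$, the coordinates of $u_j$ satisfy $u_j(l)^2\le2\eta\IM G_{ll}(\ii\eta)$. So by Proposition \ref{local}
$$
\max_{|\lambda_j|\le\eta}\max_l\,u_j(l)^4\le4\eta^2\sum_l|G_{ll}(\ii\eta)|^2\to0\quad\text{in probability.}
$$
We have $g_j^N=\sum_lx_{0l}u_j(l)$, and the $x_{0l}$ are independent of $C_N$. By the Lindeberg theorem, applied conditionally on $C_N$, any bounded number of the $g_j^N$ with $|\lambda_j|\le\eta$ are asymptotically independent standard normal variables. Hence the pair of measures $\sum\delta_{\xi_j^N}$, $\sum(g_j^N)^2\delta_{\xi_j^N}$ converges in law to the pair $\sum\delta_{\xi_j}$, $\sum g_j^2\delta_{\xi_j}$.

Proposition \ref{local} also gives
$$
\limsup_{N\to\infty}\Ee\min(1,|Y_N(\ii y)-\ii|)\le Ky^{-1/2},\qquad y\ge1 .
$$
By (N1) the sequence $(Y_N)$ is tight, and any joint subsequential limit $Y$ has the measure $\sum g_j^2\delta_{\xi_j}$. It satisfies $Y(\ii y)\to\ii$ in probability. This condition excludes a linear term, so $Y\in\Nev$. It also expresses the constant $\alpha$ as a limit in probability of functions of the measure. Existence, uniqueness and convergence follow.

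Finally, the measure of $Y(\cdot+x)$ has the same law as that of $Y$, and $Y(x+\ii y)\to\ii$ in probability by (N2). So uniqueness implies stationarity.
\end{proof}

By the Skorokhod theorem, the convergence in Theorem \ref{micro} can be realized almost surely. In this coupling every real point which is not a pole of $Y$ has a neighbourhood containing no $\xi_j^N$ for large $N$, so (N3) applies near it. Almost surely $0$ is such a point.

\section{The measures $\nu_c$ and their densities}\label{S3}

For $c>0$ we define $\nu_c$ as the law of $\omega(cY)/c$, and we let $\nu_0$ be the standard Cauchy law. Two lemmas prepare the computation of $\nu_c$. The first combines the Cauchy law of \cite{AW} with the distribution of the Wigner delay time, which is known in scattering theory \cite{BFB}. We derive it in the present setting.

\begin{lemma}\label{delay}
The variable $Y(0)$ has the standard Cauchy law. The variable $S=(1+Y(0)^2)/Y'(0)$ is independent of $Y(0)$ and has the $\chi^2$ law with three degrees of freedom.
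\end{lemma}

\begin{proof}
For $\tau>0$ the bounded holomorphic function $e^{\ii\tau Y}$ is the Poisson integral of its boundary values. By stationarity $\Ee e^{\ii\tau Y(0)}=\Ee e^{\ii\tau Y(\ii y)}$, and the right-hand side tends to $e^{-\tau}$ as $y\to\infty$. This argument from \cite{AW} proves the first claim.

For the second we may use the GOE, by Theorem \ref{micro}. Let $v=C_N^{-1}b_N$ and $r=\|v\|^2$. The density of $(C_N,v)$ is proportional to
$$
|\det C|\exp\Big(-\frac N4\tr C^2-\frac N2\|Cv\|^2\Big).
$$
We use polar coordinates for $v$. In an orthonormal basis beginning with $v/\|v\|$ we write
$$
C=\matp{\theta/(1+r)&w^\top/\sqrt{1+r}\\ w/\sqrt{1+r}&C'} .
$$
Then $(1+r)\det C$ does not depend on $r$, and $w$ enters the exponent as $-N\|w\|^2/2$. After integrating over $w$ and $C'$, the density of $(\theta,r)$ is a function of $\theta$ alone multiplied by
$$
r^{N/2-1}(1+r)^{-(N+3)/2}\exp\Big(-\frac{N\theta^2(1+2r)}{4(1+r)^2}\Big).
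$$
So, given $\theta$, the variable $T=N/(1+r)\in(0,N)$ has a density proportional to
$$
T^{1/2}(1-T/N)^{N/2-1}\exp\big(-\theta^2T(2-T/N)/4\big).
$$
This expression is at most $T^{1/2}e^{-T/4}$ for $N\ge4$, and it tends to $T^{1/2}e^{-(1+\theta^2)T/2}$. Hence the conditional law of $(1+\theta^2)T$ tends to the $\chi^2$ law with three degrees of freedom, uniformly for bounded $\theta$. On the other hand,
$$
Y_N(0)=-a_N+\theta(1-T/N),\qquad Y_N'(0)=r/N=1/T-1/N .
$$
Theorem \ref{micro} and (N3) show that $(\theta,T)\to(Y(0),1/Y'(0))$ in law, which finishes the proof.
\end{proof}

The second lemma involves the entire function
$$
\Psi(y)=\sum_{k=0}^\infty\frac{y^{2k}}{k!\,\Gamma(k+5/2)}=\frac{2y\cosh2y-\sinh2y}{2\sqrt\pi\,y^3}.
$$
Let $V_n$ be an $n\times n$ GOE matrix with off-diagonal variance $1/N$.

\begin{lemma}\label{det}
Let $e$ be a real unit vector. The expression
$$
\frac{\sqrt2}{N^{3/2}}\,\frac{N^{N-1}}{(N-1)!}\,\Ee\big|\det(V_{N-1}-\zeta/N+\bar\vartheta ee^\top)\big|^2
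$$
is a quadratic polynomial in $\RE\vartheta$ and $\IM\vartheta$. Its coefficients converge, locally uniformly in $\zeta\in\Comp$, to those of $(1+|\vartheta|^2)\Psi(\IM\zeta)+\Psi'(\IM\zeta)\IM\vartheta$.
\end{lemma}

\begin{proof}
Let $D_n(\zeta)=\det(V_n-\zeta/N)$ and $R_n(\zeta,\zeta')=\Ee D_n(\zeta)D_n(\zeta')$. In our normalization the generating function of K\"osters \cite[Section 2]{K} reads
$$
\sum_{n=0}^\infty\frac{N^nR_n}{n!}x^n=\frac{1}{(1-x)^{5/2}(1+x)^{1/2}}\exp\Big(-\frac{(\zeta-\zeta')^2}{4N}\frac x{1-x}+\frac{(\zeta+\zeta')^2}{4N}\frac x{1+x}\Big).
$$
Let $n\in\{N-1,N-2\}$. Cauchy's formula on $|x|=1-1/N$ shows that $N^{n-3/2}R_n/n!$ is locally bounded in $(\zeta,\zeta')\in\Comp^2$, uniformly in $N$. For fixed $k$ and $l$, the coefficient of $x^n$ in $x^{k+l}(1-x)^{-k-5/2}(1+x)^{-l-1/2}$ is
$$
(1+o(1))\frac{2^{-l-1/2}n^{k+3/2}}{\Gamma(k+5/2)}+O(n^{l-1/2}),
$$
by Darboux's method. After division by $N^{k+l+3/2}$ only the terms with $l=0$ survive. Expanding the exponential, we see that all Taylor coefficients in $(\zeta,\zeta')$ converge, and
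$$
\frac{\sqrt2}{N^{3/2}}\frac{N^n}{n!}R_n(\zeta,\zeta')\to\Psi\Big(\frac{\zeta-\zeta'}{2\ii}\Big)\qquad\text{locally uniformly.}
$$
Take now $n=N-1$. By orthogonal invariance we may assume that the determinant in the lemma is $D_n(\zeta)+\bar\vartheta D_{n-1}(\zeta)$, with $V_{n-1}$ a principal submatrix of $V_n$. The normalizing factors for $n$ and $n-1$ are asymptotically equal, so the two squares contribute $(1+|\vartheta|^2)\Psi(\IM\zeta)$. By symmetry among the principal minors,
$$
\Ee D_{n-1}(\zeta)D_n(\zeta')=-\frac Nn\,\partial_\zeta R_n(\zeta,\zeta').
$$
At $\zeta'=\bar\zeta$ the normalized limit of this quantity is $\frac\ii2\Psi'(\IM\zeta)$. So the mixed term contributes $\Psi'(\IM\zeta)\IM\vartheta$.
\end{proof}

\begin{theorem}\label{law}
Let $c>0$.
\begin{itemize}
\item[(i)] The restriction of $\nu_c$ to $\Real$ has the density
$$
\frac{\Phi\big(c(1+x^2)\big)}{\pi(1+x^2)},
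$$
with $\Phi$ as in \eqref{pc}. In particular $\nu_c(\Real)=p(c)$. Almost surely, if $\omega(cY)$ is real, then $cY'(\omega(cY))<1$.
\item[(ii)] The restriction of $\nu_c$ to $\Comp^+$ has the planar density
\begin{multline*}
\varrho_c(w)=\frac{c^4}{4\pi^{3/2}}\,e^{-c(1+|w|^2)/2}\int_{\Comp^+}\Big(\frac y{\IM\vartheta}\Big)^{7/2}\exp\Big(-cy\,\frac{1+|\vartheta|^2}{2\IM\vartheta}\Big)\\
\times\frac{(1+|\vartheta|^2)\Psi(cy)+\Psi'(cy)\IM\vartheta}{|\vartheta-\bar w|}\,d^2\vartheta,
\end{multline*}
where $y=\IM w$ and $d^2\vartheta$ is the Lebesgue measure.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of {\rm(i)}]
Let $h(x)=x-cY(x)$ and $\omega_a=\omega(cY+a)$ for $a\in\Real$. A real point $x$ equals $\omega_a$ if and only if it is not a pole, $h(x)=a$ and $h'(x)\ge0$. In particular $h$ is injective on $\{h'>0\}$. Since $\omega_a-a=\omega(cY(\cdot+a))$, the law of the pair $(\omega_a-a,h'(\omega_a))$ does not depend on $a$.

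The meromorphic function $h'$ has countably many zeros. So the event $\{\omega_a\in\Real,\ h'(\omega_a)=0\}$ occurs for at most countably many $a$. By Fubini's theorem its probability, which does not depend on $a$, is zero.

For a Borel function $\varphi\ge0$ we substitute $a=h(x)$ and use stationarity:
\begin{align*}
\Ee[\varphi(\omega_0/c);\ \omega_0\in\Real]
&=\Ee\int_0^1\varphi\Big(\frac{\omega_a-a}c\Big)\mathbf 1\{\omega_a\in\Real\}\,da\\
&=\Ee\int_\Real\varphi(Y(x))\,\mathbf 1_{[0,1]}(x-cY(x))\,(1-cY'(x))_+\,dx\\
&=\Ee\big[\varphi(Y(0))(1-cY'(0))_+\big].
\end{align*}
It remains to apply Lemma \ref{delay} and the identity $\Ee(1-s/S)_+=\Phi(s)$.
\end{proof}

\begin{proof}[Proof of {\rm(ii)}]
Let $W=W_N$ be the GOE, $t=c/N$ and $d=-t$. Then $N\beta_N=\omega(cY_N)$ by \eqref{beta}. So $\beta_N/t$ converges in law to $\nu_c$, by Theorem \ref{micro} and Lemma \ref{omega}. We compute the density of $\beta_N/t$ on $\Comp^+$ by counting invariant planes, in the spirit of Edelman's treatment \cite{E} of the real Ginibre ensemble. A related use of the Kac--Rice formula is made in \cite{F}. Put
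$$
A=H_N^{(1/d)}=I-(1+1/t)e_0e_0^\top,
$$
where $e_0$ is the first vector of the standard basis of $\Real^{N+1}$.

\textit{Step 1.} For a plane $\mathcal V\subset\Real^{N+1}$ define $s\in[-1,1/t]$ by requiring that the projection of $e_0$ onto $\mathcal V$ has squared length $t(1+s)/(1+t)$. For a uniformly random plane this squared length has the law $\mathrm{Beta}(1,(N-1)/2)$. So $s$ has the density
$$
\kappa_N(s)=\frac{(N-1)t}{2(1+t)}\Big(\frac{1-st}{1+t}\Big)^{(N-3)/2}.
$$
Choose an orthonormal basis $f_1,f_2$ of $\mathcal V$ and a unit vector $e\perp\mathcal V$ such that $e_0$ is a nonnegative combination of $f_1$ and $e$. With respect to $\mathcal V\oplus\mathcal V^\perp$ the blocks of $A$ are
$$
A_{11}=\diag(-s,1),\quad A_{21}=-\sqrt{(1+s)(1/t-s)}\;ef_1^\top,\quad A_{22}=I-(1/t-s)ee^\top .
$$
For $s>0$ put $M=A_{11}^{-1}W_{11}$. The plane is invariant for $X_N^{(d)}=A^{-1}W$ if and only if $R(\mathcal V):=W_{21}-A_{21}M$ vanishes, and then $X_N^{(d)}$ acts on it as $M$.

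An invariant plane on which the spectrum is nonreal exists if and only if $\beta_N\notin\Real$. It is then unique, being spanned by the real and imaginary parts of the eigenvector $v$. This plane has $s>0$. Indeed, $v^*Av=0$ and $v$ is not a multiple of a real vector, which is impossible for $s\le0$.

\textit{Step 2.} The map $\mathcal V\mapsto R(\mathcal V)\in\mathrm{Hom}(\mathcal V,\mathcal V^\perp)$ is a smooth Gaussian vector field on the open subset $\{s>0\}$ of the Grassmannian. If the columns of $P$ form a basis of $\mathcal V$, then $R(\mathcal V)$ sends them to the columns of $WP-AP(P^\top AP)^{-1}P^\top WP$. We insert $P=\left[\begin{smallmatrix}I\\L\end{smallmatrix}\right]$ and expand to the first order in $L$. This shows that at a zero the derivative of $R$ is $L\mapsto W'L-A'LM$, where
\begin{align*}
W'&=W_{22}-A_{21}A_{11}^{-1}W_{12}=W_{22}+s^{-1}(1+s)(1/t-s)M_{11}\,ee^\top,\\
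A'&=A_{22}-A_{21}A_{11}^{-1}A_{12}=I+s^{-1}(1/t-s)\,ee^\top,
\end{align*}
and $M_{11}$ is the upper left entry of $M$. If $M$ has nonreal eigenvalues $z,\bar z$, the determinant of this derivative is $|\det(W'-zA')|^2$, as one sees by diagonalizing $M$.

The blocks $W_{11},W_{21},W_{22}$ are independent, and $W_{21}$ has the density $(N/2\pi)^{N-1}\exp(-N\|W_{21}\|^2/2)$, with the Hilbert--Schmidt norm. In the metric $\|L\|$ the Grassmannian has volume $|S^N||S^{N-1}|/(4\pi)=(2\pi)^{N-1}/(N-1)!$. Let $\varphi$ be continuous with compact support in $\Comp^+$. The Kac--Rice formula \cite[Chapter 6]{AzW} gives
\begin{equation}\label{KR}
\Ee\varphi(\beta_N/t)=\frac{N^{N-1}}{(N-1)!}\int_0^{1/t}\kappa_N(s)\,\Ee\Big[\varphi(z/t)\,e^{-\frac N2\|A_{21}M\|^2}|\det(W'-zA')|^2\Big]ds .
\end{equation}
Here the expectation is over $W_{11}$ and $W_{22}$, and $z$ is the eigenvalue of $M$ in $\Comp^+$. The integrand is zero if there is no such eigenvalue.

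\textit{Step 3.} The matrices $W_{11}$ for which $M$ has nonreal spectrum are parametrized bijectively by $w=x+\ii y\in\Comp^+$, $r\in\Real$ and a sign:
$$
W_{11}=t\matp{-s(x+y\sinh r)&\pm\sqrt s\,y\cosh r\\ \pm\sqrt s\,y\cosh r&x-y\sinh r}.
$$
Then $z=tw$. Summed over the two signs, the volume element is $4t^3s^{3/2}y\,dx\,dy\,dr$. The density of $W_{11}$ is $\frac12(N/2\pi)^{3/2}\exp(-N\tr W_{11}^2/4)$. Put
$$
q=(x+y\sinh r)^2+\frac{y^2\cosh^2r}s,\qquad\vartheta=x+\Big(1+\frac1s\Big)y\sinh r+\frac{\ii y}s .
$$
Direct substitution gives $W'-zA'=W_{22}-cw/N+(1-st)\bar\vartheta\,ee^\top$ and
$$
\mathcal E_N:=\frac N2\|A_{21}M\|^2+\frac N4\tr W_{11}^2=\frac c2(1+s)(1-st)q+\frac N4\tr W_{11}^2 .
$$
By \eqref{KR}, the density of $\beta_N/t$ at $w$ equals
$$
\frac{2t^3N^{3/2}}{(2\pi)^{3/2}}\frac{N^{N-1}}{(N-1)!}\int_0^{1/t}\!\!\int_\Real ys^{3/2}\kappa_N(s)e^{-\mathcal E_N}\,\Ee|\det(W'-zA')|^2\,dr\,ds .
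$$

\textit{Step 4.} Pointwise, $\kappa_N(s)\to\frac c2e^{-c(1+s)/2}$ and $\mathcal E_N\to\frac c2(1+s)q$. For $N\ge6$ we have $\kappa_N(s)\le\frac c2e^{-cs/4}$. Since $\tr W_{11}^2\ge t^2s^2q$ and $st\le1$, for $t\le1/2$ we also have
$$
\mathcal E_N\ge\frac{cq}2\big(1+s(1-t-st/2)\big)\ge\frac{cq}2\ge\frac{cy^2\cosh^2r}{2s}.
$$
The function $\exp(-cs/4-cy^2\cosh^2r/(2s))$, multiplied by any polynomial in $\sqrt s$, $1/s$ and $\cosh r$, is integrable. So Lemma \ref{det} and dominated convergence show that the densities converge, boundedly on compact subsets of $\Comp^+$, to
$$
\frac{c^4}{4\pi^{3/2}}\int_0^\infty\!\!\int_\Real ys^{3/2}e^{-\frac c2(1+s)(1+q)}\big[(1+|\vartheta|^2)\Psi(cy)+\Psi'(cy)\IM\vartheta\big]dr\,ds .
$$
This is therefore the density of $\nu_c$ on $\Comp^+$. Finally, $(s,r)\mapsto\vartheta$ is a bijection onto $\Comp^+$, with
$$
s=\frac y{\IM\vartheta},\qquad(1+s)q=|w|^2+s|\vartheta|^2,\qquad d^2\vartheta=ys^{-2}|\vartheta-\bar w|\,dr\,ds .
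$$
These identities turn the last integral into $\varrho_c(w)$.
\end{proof}

Let us also verify \eqref{pasym}. We have $1-\Phi(s)=\Ee\min(1,s/S)$. Substituting $x=u/\sqrt c$ in \eqref{pc} and letting $c\to0$, we get
$$
\frac{1-p(c)}{\sqrt c}=\frac1\pi\,\Ee\int_\Real\min\Big(\frac1{c+u^2},\frac1S\Big)du\to\frac4\pi\,\Ee S^{-1/2}=\frac{4\sqrt2}{\pi^{3/2}} .
$$
The second formula follows from $\Phi(s)\sim4e^{-s/2}/\sqrt{2\pi s}$ ($s\to\infty$) by Laplace's method.

\section{Convergence of the eigenvalue of nonpositive type}\label{S4}

We can now state the limit theorem. For a constant sequence $d_N$, part (i) is \eqref{old} with the rate $N^{-1/2}$, which was obtained in \cite{PW17} up to a factor $N^\eps$. To our knowledge the uniformity in $d$ and parts (ii)--(iv) are new.

\begin{theorem}\label{main}
Let $W_N$ be as in Section \ref{S2}, let $d_N<0$ be any nonrandom sequence and let $\beta_N$ be the eigenvalue of nonpositive type of $X_N^{(d_N)}$. Denote by $P_N$ the probability that the spectrum of $X_N^{(d_N)}$ is real, and put
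$$
\eps_N=\sqrt{(|d_N|+|d_N|^{-1})/N}.
$$
\begin{itemize}
\item[(i)] If $\eps_N\to0$, then $P_N\to0$ and the sequence $\eps_N^{-1}|\beta_N/z_{(d_N)}-1|$ is bounded in probability. For some $\delta>0$ and all large $N$ it exceeds $\delta$ with probability at least $\delta$.
\item[(ii)] If $N|d_N|\to c\in[0,\infty)$, then $\beta_N/|d_N|$ converges in law to $\nu_c$, and $P_N\to p(c)$.
\item[(iii)] If $|d_N|/N\to c\in(0,\infty)$, then $\beta_N/\sqrt{|d_N|}$ converges almost surely to the root of
$$
u^2+\sqrt c\,x_{00}\,u+1=0
$$
with $\IM u\ge0$ and $|u|\ge1$. If moreover $\Pp(cx_{00}^2=4)=0$, then $P_N\to\Pp(cx_{00}^2>4)$.
\item[(iv)] One has $\beta_N/z_{(d_N)}\to1$ in probability if and only if $N|d_N|\to\infty$ and $|d_N|/N\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
We write $t=|d_N|$.

(i) Let $\eta=t/\sqrt{1+t}$, so that $z_{(d_N)}=\ii\eta$ and $N\eta\to\infty$. Put
$$
f_N(w)=\sqrt{1+t}\,F_N(\eta w),\qquad h_N(w)=\sqrt{1+t}\,m(\eta w).
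$$
By \eqref{beta}, $w_N:=\beta_N/\eta=\omega(f_N)$. From $m(\ii\eta)=\ii/\sqrt{1+t}$ and $m'=m^2/(1-m^2)$ we get
$$
h_N(\ii)=\ii,\qquad h_N'(\ii)=-t/(2+t)\in(-1,0).
$$
Considering $t\le1$ and $t\ge1$ separately, one sees that $\sqrt{1+t}\,\psi(\eta)/\eps_N$ lies between two positive absolute constants. So, by Proposition \ref{local}, for each $y\ge1$ the sequence $\eps_N^{-1}|f_N(\ii y)-h_N(\ii y)|$ is bounded in probability. For $y=1$ and large $N$ it exceeds $\delta$ with probability at least $\delta$. It therefore suffices to show that
\begin{equation}\label{lin}
\Pp\Big(\tfrac13|f_N(\ii)-\ii|\le|w_N-\ii|\le2|f_N(\ii)-\ii|\Big)\to1 .
\end{equation}

By (N1), every subsequence has a further subsequence along which $h_N$ converges to some $h$ and, almost surely, $f_N(\ii y)-h_N(\ii y)\to0$ for all rational $y\ge1$. Along it $f_N\to h$ almost surely, by (N1) and the identity theorem. Since $h'(\ii)\in[-1,0]$, the point $\ii$ is a simple zero of $w-h(w)$. By Hurwitz's theorem $f_N$ has a fixed point tending to $\ii$. This point is nonreal, so it equals $w_N$. Consequently
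$$
f_N(\ii)-\ii=f_N(\ii)-f_N(w_N)+w_N-\ii=\big(1-h'(\ii)+o(1)\big)(w_N-\ii).
$$
As $1-h'(\ii)\in[1,2]$, this proves \eqref{lin}.

(ii) Let $c_N=Nt$, so that $N\beta_N=\omega(c_NY_N)$. We work in the coupling described after Theorem \ref{micro}. By Lemma \ref{omega}(b), $N\beta_N\to\omega(cY)$ almost surely.

If $c>0$, this gives $\beta_N/t\to\omega(cY)/c$. When the limit is nonreal, so is $\beta_N$ for large $N$. When it is real, it is not a pole of $Y$, and $cY'(\omega(cY))<1$ almost surely by Theorem \ref{law}(i). Then $\beta_N$ is real for large $N$ by Lemma \ref{omega}(c). Hence $P_N\to\nu_c(\Real)=p(c)$.

If $c=0$, Lemma \ref{omega}(c) applies with $f=0$ and $\omega(f)=0$, so $P_N\to1=p(0)$. Moreover $\beta_N/t=Y_N(N\beta_N)\to Y(0)$ by (N3), and $Y(0)$ has the law $\nu_0$ by Lemma \ref{delay}.

(iii) The number $u_N=\beta_N/\sqrt t$ is the point of nonpositive type of
\begin{equation}\label{large}
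u\mapsto\sqrt t\,F_N(\sqrt t\,u)=-\sqrt{t/N}\,x_{00}+b_N^\top(C_N/\sqrt t-u)^{-1}b_N .
\end{equation}
Almost surely $\|b_N\|\to1$ and $\|C_N\|$ is bounded, see \cite[Chapter 5]{BS}. So, as $t\to\infty$, the last term of \eqref{large} tends to $-1/u$ and its poles tend to $0$. The limit of \eqref{large} is $f(u)=-\sqrt c\,x_{00}-1/u$, and $\omega(f)$ is the root in the statement. This root is nonreal if $cx_{00}^2<4$. If $cx_{00}^2>4$, it is real and $f'(\omega(f))=\omega(f)^{-2}<1$. Both claims now follow from Lemma \ref{omega}.

(iv) The two conditions together mean that $\eps_N\to0$, so they are sufficient by (i). Conversely, assume that $\beta_N/z_{(d_N)}\to1$ in probability. If $Nt\to c<\infty$ along a subsequence, then $\beta_N/t\to\ii$ along it. This contradicts (ii), because $\nu_c(\Real)=p(c)>0$. If $t/N$ is bounded away from zero along a subsequence, then $u_N\to\ii$ in probability along it. Since $u_N$ is a fixed point of \eqref{large}, we get $\sqrt{t/N}\,x_{00}\to-\ii-1/\ii=0$ in probability. This contradicts $\Ee x_{00}^2>0$.
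\end{proof}

\section{Final remarks}\label{S5}

The positive variance of the diagonal is needed only to quote \cite{BEYY}, for the lower bound in Proposition \ref{local}, and in the last line of the proof of Theorem \ref{main}. In particular, the upper bound in Theorem \ref{main}(i) holds for every real Wigner matrix with all moments finite. The growth condition on the moments imposed in \cite[Theorem 7(ii)--(v)]{PW14} is not used.

The two thresholds have different origins. At $|d|\approx1/N$ the point $z_{(d)}$ is as close to the real line as neighbouring eigenvalues of $C_N$ are to each other, so their local statistics decide whether the spectrum is real. At $|d|\approx N$ the corner entry $dx_{00}/\sqrt N$ becomes comparable with $|z_{(d)}|\approx\sqrt{|d|}$, and the problem reduces to a $2\times2$ matrix.

We have treated real entries, one negative square and $d<0$ only. Nothing is claimed about the real outliers for $d>2$ described in \cite[Theorem 7(v)]{PW14}. With several negative entries of order $1/N$ the function $Y$ would have to be replaced by a matrix valued one. The proof of Theorem \ref{law} relies on the uniqueness of the point of nonpositive type, and it does not give the probability of a real spectrum in that case.

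\end{document}
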